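\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bU}{\mathbf U}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\hB}{\widehat{\mathbf B}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathrm F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{range}

\title{Randomized entrywise triple Kaczmarz for solving extended normal
equations from an optimal number of entries}
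\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized double and triple Kaczmarz algorithms of Du and Sun solve
$\bA^\top\bA\mb x=\bA^\top\mb b-\mb c$ for any $\bA\in\R^{m\times n}$ whose row
and column norms are known. They read order $m+n$ entries per iteration and have
the mean square convergence factor $1-1/K$, where
$K=\|\bA\|_\F^2/\sigma_{\min}^2(\bA)$. We propose an algorithm with the same
input that has the factor $1-1/(4K)$ and reads {\it one entry} per iteration,
apart from at most $r={\rm rank}(\bA)$ rows and $r$ columns in the whole run.
With probability $1-\eps$ it finds the exact solution from
$r(m+n)+4K\ln(r/\eps)$ entries. Lower bounds for {\it all} algorithms show that
this count has the optimal order, as long as it is below $mn$ and $\eps$ is not
extremely small, and that the constant $4$ is sharp. The first $k$ iterations
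take $O((m+n+k)r^2)$ expected operations and $O(m+n+r^2)$ memory. A variant
tolerates small perturbations of the entries.
\end{abstract}

\section{Introduction}

Let $\bA\in\R^{m\times n}$ be a nonzero matrix of any shape and any rank $r$, and
let $\mb b\in\R^m$ and $\mb c\in\R^n$. The extended normal equations
\begin{equation}\label{ene}
\bA^\top\bA\mb x=\bA^\top\mb b-\mb c
\end{equation}
occur in multilevel Levenberg--Marquardt methods and in exact penalty methods;
see \cite{calandra}. Du and Sun \cite{dusun} solve (\ref{ene}) without full
matrix-vector products by chaining randomized Kaczmarz steps \cite{sv}, in the
manner of the randomized extended Kaczmarz algorithm \cite{zf}. Their randomized
double Kaczmarz (RDK) algorithm treats the consistent case. Their randomized
triple Kaczmarz (RTK) algorithm treats the inconsistent case, which requires
$r<n$. Both sample according to the row and column norms of $\bA$, which are
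taken as given. In the notation fixed below, the main result of \cite{dusun} is
\begin{equation}\label{old}
\Ex\big[\|\mb x^k-\mb x_\star^0\|_2^2\big]\le\rho^k\left(
\frac{k(k+1)}{2\|\bA\|_\F^4}\|\mb y^0-\mb y_\star^0\|_2^2
+\frac{k}{\|\bA\|_\F^2}\|\mb z^0-\mb z_\star^0\|_2^2
+\|\mb x^0-\mb x_\star^0\|_2^2\right),
\end{equation}
where $\rho=1-1/K$ and $K=\|\bA\|_\F^2/\sigma_{\min}^2(\bA)$. An RTK iteration
reads two rows and one column, so each digit of accuracy costs order $(m+n)K$
accesses to entries of $\bA$.

Several lines of work give other costs for such problems. Accelerated Kaczmarz
methods \cite{liuwright,xie} and sampling or sketching preconditioners
\cite{agarwal,ds} depend more mildly on $K$, but their bounds include the cost of
a pass over $\bA$. Solvers descended from two-sided length-squared sampling
\cite{fkv}, such as \cite{bakshitang,shao}, avoid that pass. Their bounds are at
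least quadratic in $K$ and polynomial in the inverse accuracy. Matrix completion
with leverage score sampling \cite{cbsw} needs order $(m+n)K\log^2(m+n)$ entries
when the scores are bounded through the norms. Adaptive completion \cite{ks} and
pivoted Cholesky factorization \cite{rpchol} need few entries, but they assume an
incoherent column space and a positive semidefinite matrix, respectively. For a
general dense $n\times n$ matrix of bounded rank with $K$ of order $n$, none of
these guarantees is better than order $n^2$.

In this paper we replace the product $(m+n)K$ by a sum. We propose an entrywise
triple Kaczmarz (ETK) algorithm that takes the same input as RTK and has no
parameters. It reads one entry per iteration, and at most $r$ rows and $r$ columns
in total. We prove a bound of the form (\ref{old}) with the factor $1-1/(4K)$ and
without the polynomial growth in $k$, and we prove that the solution is exact with
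probability $1-\eps$ after
\[
r(m+n)+4K\ln(r/\eps)
\]
entries. In the example above, both the number of entries and the number of
operations become $O(n\ln(1/\eps))$. We then prove matching lower bounds. The
tightness established in \cite{dusun} means that RTK attains (\ref{old}) on certain
matrices. The lower bounds here apply to every algorithm, whatever its memory and
computing power. Our upper bounds hold for all $\bA$, but the saving is confined
to rank deficient matrices; Remark~\ref{compare} gives the precise range.

Notation is collected at the end of this section. Section 2 explains how the rows
and columns are found. Section 3 contains the ETK algorithm, its convergence
theory, and a variant for perturbed entries. Section 4 is devoted to the lower
bounds, and Section 5 concludes.

{\it Notation and preliminary}. We write $[m]=\{1,\ldots,m\}$. The symbols
$\bA_{i,:}$, $\bA_{:,j}$ and $\bA_{\cI,\cJ}$ stand for a row, a column and a
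submatrix, $\bA^\dag$ for the pseudoinverse, and $\mb 1_{\cT}$ for the indicator
vector of a set $\cT$. Let $\sigma=\sigma_{\min}(\bA)$ be the smallest nonzero
singular value, and put
\[
K:=\frac{\|\bA\|_\F^2}{\sigma^2}\ge r,\qquad \eta:=1-\frac1{4K}.
\]
As in \cite{dusun}, the initial vectors are
$\mb y^0\in\mb c+\ran(\bA^\top)$, $\mb z^0\in\mb b+\ran(\bA)$ and
$\mb x^0\in\R^n$, and the limits are
\begin{gather*}
\mb y_\star^0=(\bI-\bA^\dag\bA)\mb c,\qquad
\mb z_\star^0=(\bI-\bA\bA^\dag)\mb b+(\bA^\top)^\dag\mb c,\\
\mb x_\star^0=(\bI-\bA^\dag\bA)\mb x^0+\bA^\dag\mb b-(\bA^\top\bA)^\dag\mb c.
\end{gather*}
The vector $\mb x_\star^0$ is the least squares solution of (\ref{ene}) nearest
to $\mb x^0$. Direct substitution gives
\begin{gather}
\bA\mb y_\star^0=\mb 0,\qquad \bA^\top\mb z_\star^0=\mb c-\mb y_\star^0,\qquad
\bA\mb x_\star^0=\mb b-\mb z_\star^0,\label{limits}\\
\mb y^0-\mb y_\star^0\in\ran(\bA^\top),\qquad
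\mb z^0-\mb z_\star^0\in\ran(\bA),\qquad
\mb x^0-\mb x_\star^0\in\ran(\bA^\top).\label{ranges}
\end{gather}
Arithmetic is exact. When we count entries we count distinct positions, and when
we count operations we charge for every access, repeated or not. We use the fact
that a distribution on $N$ points can be sampled in $O(1)$ operations after an
$O(N)$ setup \cite{vose}.

\section{Randomized cross approximation}

A {\it cross} of size $s$ is a pair $(\cI,\cJ)$ with $\cI\subseteq[m]$,
$\cJ\subseteq[n]$ and $|\cI|=|\cJ|=s$ such that $\bA_{\cI,\cJ}$ is nonsingular.
Necessarily $s\le r$. The cross approximation \cite{bebendorf,gtz} and its error are
\[
\hA=\bA_{:,\cJ}(\bA_{\cI,\cJ})^{-1}\bA_{\cI,:},\qquad \bE=\bA-\hA,
\]
with $\hA=\mb 0$ for the empty cross. The matrix $\bE$ vanishes in the rows $\cI$
and the columns $\cJ$. Any other entry $\bE_{ij}$ is the Schur complement of
$\bA_{\cI,\cJ}$ in $\bA_{\cI\cup\{i\},\cJ\cup\{j\}}$. Hence, if $\bE_{ij}\ne0$, we
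may {\it add} $(i,j)$ and obtain the cross $(\cI\cup\{i\},\cJ\cup\{j\})$. This is a
step of Gaussian elimination, and it changes $\hA$ into
\begin{equation}\label{update}
\hA+\bE_{:,j}\bE_{i,:}/\bE_{ij}.
\end{equation}
Let $\bP$ and $\bQ$ be the orthogonal projectors onto $\ran((\bA_{\cI,:})^\top)$
and $\ran(\bA_{:,\cJ})$. Since $\hA\bP=\hA=\bQ\hA$, we have
\begin{equation}\label{proj}
\bA(\bI-\bP)=\bE(\bI-\bP),\qquad (\bI-\bQ)\bA=(\bI-\bQ)\bE.
\end{equation}

The difficulty is to find a nonzero entry of $\bE$ without scanning $\bA$.
Adaptive sampling \cite{drvw} and randomly pivoted LU \cite{rplu} sample according
to the squared residual, which is unknown to us. We sample according to the
squared {\it approximation}. The same device is used to estimate an inner product
with a known vector in \cite{flammia,tang}, and testing a prediction on a few
entries before reading a whole column is the idea of \cite{ks}. To make the test
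reliable for every matrix, we first force $\hA$ to have the correct norms.

Call a cross {\it matched} if $\|\hA_{i,:}\|_2=\|\bA_{i,:}\|_2$ and
$\|\hA_{:,j}\|_2=\|\bA_{:,j}\|_2$ for all $i$ and $j$. If a row or column violates
this condition, then the same row or column of $\bE$ is nonzero. To {\it match} a
cross, we repeat the following step until no violation remains: read the first
violating row or column, locate its first position with $\bE_{ij}\ne0$, and add
$(i,j)$. The process stops because the size cannot exceed $r$. For a matched cross
$\|\hA\|_\F=\|\bA\|_\F$, so the probabilities in Algorithm 1 sum to one.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 1:} Randomized cross approximation of $\bA$\\
\midrule
\qquad Start from the empty cross and match it\\
\qquad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad\qquad Draw $(i,j)\in[m]\times[n]$ with probability
$\hA_{ij}^2/\|\bA\|_\F^2$ and read $\bA_{ij}$\\
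\qquad\qquad {\bf if} $\bA_{ij}\ne\hA_{ij}$ {\bf then} add $(i,j)$ and match the
new cross\\
\bottomrule
\end{tabular*}
\end{center}

Let $s_k$, $\bP_k$ and $\bQ_k$ be the size and the projectors after $k$ iterations.

\begin{theorem}\label{cross}
The first $k$ iterations of Algorithm {\rm 1}, including the initialization, read
at most $r(m+n-r)+k$ entries. For all fixed $\mb u\in\ran(\bA^\top)$ and
$\mb v\in\ran(\bA)$,
\begin{equation}\label{decay}
\Ex\big[\|(\bI-\bP_k)\mb u\|_2^2\big]\le\eta^k\|\mb u\|_2^2,\qquad
\Ex\big[\|(\bI-\bQ_k)\mb v\|_2^2\big]\le\eta^k\|\mb v\|_2^2.
\end{equation}
Moreover, $\Prb(s_k<r)\le(r-1)\eta^k$.
\end{theorem}

\begin{proof}
Every row or column that is read in full joins the cross. A cross covers at most
$r(m+n-r)$ positions, and each iteration reads at most one further entry.

Condition on the first $k-1$ iterations, so that the current cross is fixed and
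matched. For $i\in[m]$ let $\cT=\{j:\bE_{ij}\ne0\}$. The rows $\bA_{i,:}$ and
$\hA_{i,:}$ have equal norms and agree outside $\cT$. Therefore
$\|\bA_{i,\cT}\|_2=\|\hA_{i,\cT}\|_2$, and
\begin{equation}\label{key}
\|\bE_{i,:}\|_2=\|\bA_{i,\cT}-\hA_{i,\cT}\|_2\le2\|\hA_{i,\cT}\|_2.
\end{equation}
Let $H_i$ be the event that the $k$th draw is a position in row $i$ at which $\bE$
is nonzero. The events $H_i$ are disjoint. Put
$\mb d_i=(\bI-\bP_{k-1})(\bA_{i,:})^\top$. By (\ref{proj}) we have
$\|\mb d_i\|_2\le\|\bE_{i,:}\|_2$, so (\ref{key}) gives
\begin{equation}\label{hit}
\Prb(H_i)=\frac{\|\hA_{i,\cT}\|_2^2}{\|\bA\|_\F^2}
\ge\frac{\|\mb d_i\|_2^2}{4\|\bA\|_\F^2}.
\end{equation}

Let $\mb w=(\bI-\bP_{k-1})\mb u$. Then $\mb w\in\ran(\bA^\top)$ and
$\mb d_i^\top\mb u=\bA_{i,:}\mb w$. The cross only grows, so
$\|(\bI-\bP_k)\mb u\|_2\le\|\mb w\|_2$ in every case. On $H_i$ the range of $\bP_k$
contains $\ran(\bP_{k-1})$ and the vector $\mb d_i$, which is orthogonal to it.
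Thus on $H_i$, if $\mb d_i\ne\mb 0$,
\[
\|(\bI-\bP_k)\mb u\|_2^2\le\|\mb w\|_2^2-\frac{(\bA_{i,:}\mb w)^2}{\|\mb d_i\|_2^2}.
\]
If $\mb d_i=\mb 0$, then $\bA_{i,:}\mb w=0$. By (\ref{hit}), the conditional
expectation of $\|(\bI-\bP_k)\mb u\|_2^2$ is therefore at most
\[
\|\mb w\|_2^2-\sum_{i:\,\mb d_i\ne\mb 0}
\frac{\|\mb d_i\|_2^2}{4\|\bA\|_\F^2}\,\frac{(\bA_{i,:}\mb w)^2}{\|\mb d_i\|_2^2}
=\|\mb w\|_2^2-\frac{\|\bA\mb w\|_2^2}{4\|\bA\|_\F^2}\le\eta\|\mb w\|_2^2.
\]
Induction on $k$ yields
\begin{equation}\label{decay0}
\Ex\big[\|(\bI-\bP_k)\mb u\|_2^2\big]\le\eta^k\|(\bI-\bP_0)\mb u\|_2^2,
\end{equation}
which implies the first bound in (\ref{decay}). The column norms are matched as
well, so the same argument applied to the column of the drawn position gives the
second bound.

Finally, sum (\ref{decay0}) over an orthonormal basis of $\ran(\bA^\top)$. This
gives $\Ex[r-s_k]\le\eta^k(r-s_0)$. The empty cross is not matched, so $s_0\ge1$,
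and Markov's inequality proves the last claim.
\end{proof}

\begin{remark}
Equality holds in $(\ref{key})$ when $\bA_{i,:}$ and $\hA_{i,:}$ differ only in
signs. Section {\rm 4} uses such matrices to show that no algorithm can avoid the
resulting constant $4$.
\end{remark}

\section{Algorithms and main results}

\subsection{The ETK algorithm for the case of exact entries}

RTK works on the three systems $\bA\mb y=\mb 0$, $\bA^\top\mb z=\mb c-\mb y$ and
$\bA\mb x=\mb b-\mb z$, and projects onto one random equation of each. We keep this
splitting from \cite{dusun}, but project onto all the equations that belong to the
current cross. Projection onto all equations seen so far is also the source of
finite termination in \cite{plss}. The iterates are
\begin{equation}\label{triple}
\begin{aligned}
\mb y^k&=\mb y^0-(\bA_{\cI,:})^\dag\bA_{\cI,:}\mb y^0,\\
\mb z^k&=\mb z^0-\big((\bA_{:,\cJ})^\top\big)^\dag
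\big((\bA_{:,\cJ})^\top\mb z^0-\mb c_{\cJ}+\mb y^k_{\cJ}\big),\\
\mb x^k&=\mb x^0-(\bA_{\cI,:})^\dag
\big(\bA_{\cI,:}\mb x^0-\mb b_{\cI}+\mb z^k_{\cI}\big).
\end{aligned}
\end{equation}
They have to be recomputed only when the cross changes. Algorithm 2 covers the
consistent and the inconsistent case at once.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 2:} ETK for $\bA^\top\bA\mb x=\bA^\top\mb b-\mb c$\\
\midrule
\qquad Choose $\mb y^0\in\mb c+\ran(\bA^\top)$, $\mb z^0\in\mb b+\ran(\bA)$ and
$\mb x^0\in\R^n$\\
\qquad Start from the empty cross and match it\\
\qquad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad\qquad Perform one iteration of Algorithm 1\\
\qquad\qquad Define $\mb y^k$, $\mb z^k$ and $\mb x^k$ by (\ref{triple}) with the
current cross\\
\bottomrule
\end{tabular*}
\end{center}

\begin{theorem}\label{main}
For every nonzero $\bA$, all $\mb b$ and $\mb c$, and every $k\ge1$, the {\rm ETK}
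algorithm satisfies
\begin{equation}\label{new}
\Ex\big[\|\mb x^k-\mb x_\star^0\|_2^2\big]\le\Big(1-\frac1{4K}\Big)^k\left(
\frac{\|\mb y^0-\mb y_\star^0\|_2^2}{\sigma^4}
+\frac{\|\mb z^0-\mb z_\star^0\|_2^2}{\sigma^2}
+\|\mb x^0-\mb x_\star^0\|_2^2\right)
\end{equation}
and
\begin{equation}\label{exact}
\Prb(\mb x^k\ne\mb x_\star^0)\le(r-1)\Big(1-\frac1{4K}\Big)^k.
\end{equation}
The first $k$ iterations read at most $r(m+n-r)+k$ entries. They can be carried out
in $O((m+n+k)r^2)$ expected operations with $O(m+n+r^2)$ words of memory.
\end{theorem}

\begin{proof}
Write $\mb e_y^k=\mb y^k-\mb y_\star^0$, $\mb e_z^k=\mb z^k-\mb z_\star^0$ and
$\mb e_x^k=\mb x^k-\mb x_\star^0$. By (\ref{limits}) we have
$\bP_k\mb y_\star^0=\mb 0$, so
\begin{equation}\label{ey}
\mb e_y^k=(\bI-\bP_k)\mb e_y^0.
\end{equation}
This vector lies in $\ran(\bA^\top)$ by (\ref{ranges}). Hence
$\mb c-\mb y^k=\bA^\top(\mb z_\star^0-(\bA^\top)^\dag\mb e_y^k)$. Substituting the
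components in $\cJ$ of this identity into (\ref{triple}) gives
\begin{equation}\label{ez}
\mb e_z^k=(\bI-\bQ_k)\mb e_z^0-\bQ_k(\bA^\top)^\dag\mb e_y^k.
\end{equation}
This vector lies in $\ran(\bA)$. Hence
$\mb b-\mb z^k=\bA(\mb x_\star^0-\bA^\dag\mb e_z^k)$, and in the same way
\begin{equation}\label{ex}
\mb e_x^k=(\bI-\bP_k)\mb e_x^0-\bP_k\bA^\dag\mb e_z^k.
\end{equation}
In each of (\ref{ez}) and (\ref{ex}) the two terms on the right are orthogonal.
Since $\|\bA^\dag\|_2=1/\sigma$, we obtain
\begin{equation}\label{pathwise}
\|\mb e_x^k\|_2^2\le\frac{\|(\bI-\bP_k)\mb e_y^0\|_2^2}{\sigma^4}
+\frac{\|(\bI-\bQ_k)\mb e_z^0\|_2^2}{\sigma^2}+\|(\bI-\bP_k)\mb e_x^0\|_2^2.
\end{equation}
This holds for any cross, however ill conditioned $\bA_{\cI,\cJ}$ may be. Taking
expectations and using (\ref{ranges}) and (\ref{decay}) proves (\ref{new}). If
$s_k=r$, then $\bP_k$ and $\bQ_k$ project onto $\ran(\bA^\top)$ and $\ran(\bA)$, and
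the right side of (\ref{pathwise}) is zero. So (\ref{exact}) and the entry count
follow from Theorem \ref{cross}.

It remains to describe the implementation. Put $\mb R=\bA_{\cI,:}$,
$\mb C=\bA_{:,\cJ}$ and $\bU=\bA_{\cI,\cJ}$. Besides a fixed number of vectors, we
store $\cI$, $\cJ$, the inverses of $\bU$, $\mb R\mb R^\top$ and $\mb C^\top\mb C$,
the squared row and column norms of $\hA$, and the diagonal of $\bP$. This takes
$O(m+n+r^2)$ words. Entries of $\mb R$ and $\mb C$ are read again when needed. A
product of $\hA$, $\hA^\top$ or $\bP$ with a vector then costs $O((m+n)r)$
operations, and so does (\ref{triple}).

Suppose that $(i,j)$ is added. Two such products give $\mb f=\bE_{:,j}/\bE_{ij}$
and $\mb g=(\bE_{i,:})^\top$. By (\ref{update}), the squared norm of row $l$ of $\hA$
increases by $2\mb f_l(\hA\mb g)_l+\mb f_l^2\|\mb g\|_2^2$. One more product
therefore updates all row norms, and likewise all column norms. The projector $\bP$
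increases by $\mb d\mb d^\top/\|\mb d\|_2^2$ with
$\mb d=(\bI-\bP)(\bA_{i,:})^\top$, which updates its diagonal. The three inverses
are updated by bordering. Each of the at most $r$ additions thus costs $O((m+n)r)$
operations, including the search for a violation and the setup for sampling.

To draw a position for a matched cross of size $s$, first draw $i$ with probability
$\|\bA_{i,:}\|_2^2/\|\bA\|_\F^2$ and compute $\bA_{i,\cJ}\bU^{-1}$ in $O(s^2)$
operations. Then propose $j$ with probability $\bP_{jj}/s$, compute $\hA_{ij}$ in
$O(s)$ operations, and accept with probability
\[
\frac{\hA_{ij}^2}{\|\hA_{i,:}\|_2^2\,\bP_{jj}}.
\]
This ratio is at most one because $\hA_{ij}=\hA_{i,:}\bP_{:,j}$ and
$\|\bP_{:,j}\|_2^2=\bP_{jj}$. Repeat the proposal of $j$ until one is accepted. Each
succeeds with probability $1/s$, and the accepted index has the distribution
$\hA_{ij}^2/\|\hA_{i,:}\|_2^2$. As the cross is matched, $(i,j)$ has the required
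distribution. The draw uses only entries of the cross and costs $O(r^2)$ expected
operations.
\end{proof}

\begin{remark}\label{compare}
Let $r\ge2$, so that $K\ge2$. Then $\eta^6\le\rho$, since the convex function
$(1-x/4)^6$ is at most $1-x$ at $x=0$ and at $x=1/2$. For $k\ge\sqrt2K$, each term
of $(\ref{new})$ at iteration $6k$ is therefore at most the corresponding term of
$(\ref{old})$ at iteration $k$. For smaller $k$ one has $\rho^k>1/8$, so
$(\ref{old})$ does not yet guarantee an eightfold reduction. Thus six entries take
the place of two rows and a column. If $\mb c\in\ran(\bA^\top)$, the choice
$\mb y^0=\mb 0$ removes the first term and gives the same comparison with {\rm RDK}.

The gap is not caused by slack in $(\ref{old})$. Take $\mb b=\mb z^0=\mb 0$ and
$\mb y^0=\mb c$ with $\bA\mb c=\mb 0$, and let $\mb x^0$ be a unit right singular
vector for $\sigma$. Then $\mb x_\star^0=\mb 0$, and {\rm RTK} has
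$\Ex[\mb x^k]=\rho^k\mb x^0$. Its mean square error is at least $\rho^{2k}$ for every
$\bA$.

On dense matrices the operation bound of {\rm ETK} is smaller than that of {\rm RTK}
when $r^2\ll\min\{m+n,K\}$. The memory has the same order when $r^2\le m+n$. For
larger ranks we claim only the entry count. If the cross is cached, at a cost of
$O((m+n)r)$ words, that count also bounds the total number of accesses to $\bA$.
\end{remark}

\subsection{The ETK algorithm for the case of perturbed entries}

Algorithm 2 tests real numbers for equality. We now show that the saving does not
depend on this. Suppose that we have access only to the entries and row norms of a
matrix $\bB$ with $\|\bB-\bA\|_\F\le\delta$. The matrix $\bB$ may have full rank. In
this subsection crosses refer to $\bB$, and we write $\bU=\bB_{\cI,\cJ}$,
$\hB=\bB_{:,\cJ}\bU^{-1}\bB_{\cI,:}$ and $\bE=\bB-\hB$. The rows of $\bU^{-1}$ are
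indexed by $\cJ$ and its columns by $\cI$.

Fix a threshold $\theta>0$. To {\it stabilize} a cross, we repeatedly make the first
applicable move in the following list, until none applies.
\begin{itemize}
\item[(a)] If $|(\bB_{:,\cJ}\bU^{-1})_{ii'}|>2$, replace $i'\in\cI$ by $i$. Otherwise,
if $|(\bU^{-1}\bB_{\cI,:})_{j'j}|>2$, replace $j'\in\cJ$ by $j$.
\item[(b)] If $|(\bU^{-1})_{ji}|>2/\theta$, remove $i$ from $\cI$ and $j$ from $\cJ$.
\item[(c)] If $\big|\|\hB_{i,:}\|_2-\|\bB_{i,:}\|_2\big|>2\sqrt n\,\theta$, read row
$i$ and add a position $(i,j)$ with $|\bE_{ij}|>2\theta$.
\end{itemize}
The position in (c) exists because $\|\bE_{i,:}\|_2>2\sqrt n\,\theta$. Moves (a) and
(b), and the volume argument that bounds the number of moves, follow the maximum
volume elimination of Schork and Gondzio \cite{schork}.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 3:} ETK with perturbed entries and threshold $\theta$\\
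\midrule
\qquad Choose $\mb x^0\in\R^n$ and set $\mb y^0=\mb c$, $\mb z^0=\mb b$\\
\qquad Start from the empty cross and stabilize it\\
\qquad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad\qquad Draw $(i,j)$ with probability $\hB_{ij}^2/\|\hB\|_\F^2$ and read
$\bB_{ij}$\\
\qquad\qquad {\bf if} $|\bB_{ij}-\hB_{ij}|>2\theta$ {\bf then} add $(i,j)$ and
stabilize the new cross\\
\qquad\qquad Define $\mb y^k$, $\mb z^k$ and $\mb x^k$ by (\ref{triple}) with $\bB$
in place of $\bA$\\
\bottomrule
\end{tabular*}
\end{center}

The quantities $r$, $\sigma$ and $K$ still refer to $\bA$.

\begin{theorem}\label{noisy}
Let $0<\zeta\le1/10$, and suppose that
\[
5r\delta\le\theta\le\frac{\zeta^2\sigma^2}{2\sqrt{mn}\,\|\bA\|_\F}.
\]
Put $M=r\log_2(2\|\bA\|_\F/\theta)$. The first $k\ge1$ iterations of Algorithm
{\rm 3} read at most $M(m+n)+k$ entries. With probability at least
\[
1-\zeta^{-M}\Big(1-\frac{1-6\zeta}{4K}\Big)^k,
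\]
the current matrix $\hB$ has rank $r$, satisfies
$\max_{i,j}|\hB_{ij}-\bA_{ij}|\le10r\delta$, and
\[
\mb x^k=(\bI-\hB^\dag\hB)\mb x^0+\hB^\dag\mb b-(\hB^\top\hB)^\dag\mb c.
\]
\end{theorem}

\begin{proof}
First consider a cross of size $r$ to which neither (a) nor (b) applies. Let
$\bE_{ij}\ne0$ and $\mb W=\bB_{\cI\cup\{i\},\cJ\cup\{j\}}$. Block inversion gives
\[
\mb W^{-1}=\begin{bmatrix}\bU^{-1}&\mb 0\\ \mb 0&0\end{bmatrix}
+\frac1{\bE_{ij}}\begin{bmatrix}-\bU^{-1}\bB_{\cI,j}\\1\end{bmatrix}
\begin{bmatrix}-\bB_{i,\cJ}\bU^{-1}&1\end{bmatrix}.
\]
Hence $\|\mb W^{-1}\|_2\le2r/\theta+(1+4r)/|\bE_{ij}|$. The corresponding submatrix
of $\bA$ is singular, so
\[
1\le\delta\|\mb W^{-1}\|_2\le\frac25+\frac{5r\delta}{|\bE_{ij}|}.
\]
Consequently
\begin{equation}\label{small}
|\bE_{ij}|\le9r\delta<2\theta\qquad\mbox{for all }i,j.
\end{equation}
Positions are added only when neither (a) nor (b) applies. So the size never exceeds
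$r$, and a stabilized cross of size $r$ never changes again.

Next let $\Phi=|\det\bU|/\theta^{|\cI|}$, with $\Phi=1$ for the empty cross. By
Cramer's rule, move (a) multiplies $\Phi$ by the modulus of the offending entry, and
move (b) multiplies it by $\theta|(\bU^{-1})_{ji}|$. An addition multiplies it by
$|\bE_{ij}|/\theta$. Every change therefore produces a cross and more than doubles
$\Phi$. Since $\|\bB\|_2\le2\|\bA\|_\F$, we have $\Phi\le(2\|\bA\|_\F/\theta)^r$. There
are thus at most $M$ changes. Each brings in at most one row and one column, which
proves the entry count.

Now consider a stabilized cross of size less than $r$. Put $F=\|\bA\|_\F$ and
$\tau=2\sqrt{mn}\,\theta$, so that $\delta\le\tau\le\zeta^2\sigma^2/F$. As (c) does
not apply, $\big|\|\hB\|_\F-\|\bB\|_\F\big|\le\tau$; in particular $\hB\ne\mb 0$. Let
$\cT=\{(i,j):|\bE_{ij}|>2\theta\}$, and let $\bB'$ agree with $\bB$ on $\cT$ and with
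$\hB$ elsewhere. Then $\|\bB'-\bB\|_\F\le\tau$. So $\|\bB'\|_\F$ and $\|\hB\|_\F$ are
at most $F+2\tau$ and differ by at most $2\tau$. Let $\alpha$ and $\beta$ be the
Frobenius norms of $\hB$ and $\bB$ restricted to $\cT$. We get
\[
\beta^2-\alpha^2=\|\bB'\|_\F^2-\|\hB\|_\F^2\le4\tau(F+2\tau).
\]
The rank of $\hB$ is less than $r$, and so
\[
\sigma\le\|\bA-\hB\|_\F\le2\tau+\alpha+\beta
\le2\alpha+2\tau+2\sqrt{\tau(F+2\tau)}\le2\alpha+2.3\,\zeta\sigma.
\]
The next draw thus lands in $\cT$ with probability
\[
\frac{\alpha^2}{\|\hB\|_\F^2}\ge\frac{(1-2.3\,\zeta)^2}{4K(1+2\zeta^2)^2}
\ge\frac{1-5\zeta}{4K}.
\]

Let $N_k\le M$ count the draws among the first $k$ that lead to an addition. Let
$Z_k=\zeta^{N_k}$ if the size after iteration $k$ is less than $r$, and $Z_k=0$
otherwise. If $Z_{k-1}=0$, then $Z_k=0$. The last estimate therefore gives
\[
\Ex[Z_k]\le\Big(1-(1-\zeta)\frac{1-5\zeta}{4K}\Big)\Ex[Z_{k-1}]
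\le\cdots\le\Big(1-\frac{1-6\zeta}{4K}\Big)^k.
\]
A nonzero $Z_k$ is at least $\zeta^M$, so the size equals $r$ with the stated
probability. In that case $\hB$ has rank $r$, and (\ref{small}) gives the entrywise
bound. The formulas (\ref{triple}) involve only the cross, on which $\bB$ and $\hB$
agree. Applying (\ref{pathwise}) to the matrix $\hB$ identifies $\mb x^k$.
\end{proof}

\begin{remark}
Theorem $\ref{noisy}$ is a backward error bound for perturbed data: $\mb x^k$ is exact
for a nearby matrix of the correct rank. The admissible relative perturbation is
inverse polynomial in $m$, $n$ and $K$. Rounding errors within the algorithm are not
analyzed.
\end{remark}

\section{Lower bounds}

In this section an algorithm receives $\mb b$, $\mb c$, $\mb x^0$ and all row and
column norms. It reads at most $t$ entries, chosen adaptively and at random, and its
computation is unrestricted. Within each family used below the matrices differ only
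in signs. The lower bounds therefore remain valid if all the moduli $|\bA_{ij}|$ are
given for free, which covers the sampling access assumed in \cite{bakshitang,shao}.

From now on $r$ and $K$ are upper bounds. We write $\mathcal M(r,K)$ for the set of
nonzero $m\times n$ matrices of rank at most $r$ with
$\|\bA\|_\F^2\le K\sigma_{\min}^2(\bA)$.

Fix positive integers $p\le m$ and $q$. Let $\cF_0$ consist of the single matrix whose
first $p$ rows are all ones and whose other rows are zero. A {\it child} of a matrix in
$\cF_{h-1}$ is formed by choosing one of its all-ones rows and $q$ columns that contain
no $-1$, and changing these $q$ entries to $-1$. Let $\cF_h$ be the set of all such
children. All matrices in $\cF_{h-1}$ have equally many children, and each matrix in
$\cF_h$ has exactly $h$ parents.

\begin{lemma}\label{family}
Let $0<\zeta\le1/8$, $1\le h\le\zeta p$, $hq\le\zeta n$ and $t\le\zeta pn$. Then
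$\cF_{h-1}\cup\cF_h\subseteq\mathcal M(h+1,K)$ whenever
\begin{equation}\label{Kcond}
K\ge\frac{pn}{4q(1-\zeta)^2}.
\end{equation}
For any matrix in $\cF_{h-1}$ and any set of at most $t$ positions, a uniformly random
child agrees with the matrix on that set with probability at least
\[
\pi:=\frac45\exp\Big(-\frac{tq}{(1-3\zeta)pn}\Big).
\]
\end{lemma}

\begin{proof}
Discard the zero rows. A matrix in $\cF_h$ has the form
$\mb 1\mb 1^\top-2\sum_{l=1}^h\mb 1_{\{i_l\}}\mb 1_{\cT_l}^\top$ with distinct rows
$i_l$ and disjoint $q$-sets $\cT_l$, so its rank is at most $h+1$. If
$\sum_la_l=0$ and $\sum_la_l^2=1$, then $\sum_la_l\mb 1_{\{i_l\}}$ and
$\sum_la_l\mb 1_{\cT_l}/\sqrt q$ form a pair of singular vectors for the value
$2\sqrt q$. This accounts for $h-1$ singular values. For the other two, use the
normalized indicators of the unchanged and changed rows, and of the unchanged and
changed columns. In these bases the matrix is
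\[
\begin{bmatrix}\sqrt{(p-h)(n-hq)}&\sqrt{(p-h)hq}\\[2pt]
\sqrt{h(n-hq)}&(h-2)\sqrt q\end{bmatrix}.
\]
Its squared determinant is $4q(p-h)(n-hq)$, and its squared norm is at most
$\|\bA\|_\F^2=pn$. Hence $\sigma_{\min}^2\ge4q(1-\zeta)^2$. The same bound holds on
$\cF_{h-1}$; for $h=1$ it holds because $\sigma_{\min}^2=pn$. This proves the first
claim.

A child is determined by one of $p'=p-h+1$ rows and $q$ of $n'=n-(h-1)q$ columns. If
the given set contains $x$ eligible positions of the chosen row, the child avoids them
with probability $f(x)=\binom{n'-x}{q}/\binom{n'}{q}$. The differences
$f(x)-f(x+1)=\binom{n'-x-1}{q-1}/\binom{n'}{q}$ are nonnegative and nonincreasing. So
the piecewise linear interpolant of $f$ is convex and nonincreasing. By Jensen's
inequality the required probability is at least $f(d)$, where $d=\lceil t/p'\rceil$.
For $0\le l<d$,
\[
n'-q-l\ge n-hq-\frac t{p'}\ge\Big(1-\zeta-\frac\zeta{1-\zeta}\Big)n
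\ge\frac{1-3\zeta}{1-\zeta}\,n.
\]
Using $d\le1+t/((1-\zeta)p)$ and $q\le\zeta n$, we obtain
\[
f(d)=\prod_{l=0}^{d-1}\Big(1+\frac q{n'-q-l}\Big)^{-1}
\ge\exp\Big(-\frac{\zeta}{1-3\zeta}-\frac{tq}{(1-3\zeta)pn}\Big)\ge\pi,
\]
because $\zeta/(1-3\zeta)\le1/5$.
\end{proof}

We first treat the mean square rate.

\begin{theorem}\label{lowerms}
Let $0<\zeta\le1/8$, $m\ge1/\zeta$, $1\le q\le\zeta n$ and $K=mn/(4q(1-\zeta)^2)$. Take
$\mb b=\mb 1$ and $\mb c=\mb x^0=\mb 0$. For every algorithm that reads at most
$t\le\zeta mn$ entries there is $\bA\in\mathcal M(2,K)$ on which its output $\mb x$
satisfies
\[
\Ex\big[\|\mb x-\mb x_\star^0\|_2^2\big]\ge
\frac q{5n}\exp\Big(-\frac t{4(1-5\zeta)K}\Big)\|\mb x^0-\mb x_\star^0\|_2^2.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{family} with $p=m$ and $h=1$. For the all-ones matrix,
$\mb x_\star^0=\mb 1/n$. For a child with changed columns $\cT$,
$\mb x_\star^0=\mb 1_{[n]\setminus\cT}/(n-q)$, since this vector lies in the row space
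and solves $\bA\mb x=\mb 1$. Both vectors have squared norm at most $1/(n-q)$, and their
squared distance is $D=q/(n(n-q))$.

Run the algorithm with the same random seed on the all-ones matrix and on an
independent uniformly random child. With probability at least $\pi$ the first run reads
no changed position. The two outputs then coincide, and the two squared errors sum to
at least $D/2$. So some matrix in $\cF_0\cup\cF_1$ has mean square error at least
$\pi D/4$. The claim follows from $(1-3\zeta)(1-\zeta)^2\ge1-5\zeta$.
\end{proof}

\begin{remark}
On these problems {\rm ETK} may start from $\mb y^0=\mb 0$ and $\mb z^0=\mb 0$. With
$t>2(m+n)$ entries, its relative mean square error is at most
$\exp(-(t-2m-2n)/(4K))$. Take $m=n\to\infty$, $q=\lfloor\zeta n\rfloor$ and
$t=\lfloor\zeta n^2\rfloor$. The ratio of the logarithms of the upper and lower bounds
tends to $1-5\zeta$. As $\zeta$ can be arbitrarily small, no algorithm satisfies
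Theorem $\ref{main}$ with a smaller constant in place of $4$.
\end{remark}

We now turn to exact solution. Let $T$ be the least $t$ for which some algorithm
returns $\mb x_\star^0$ with probability at least $1-\eps$ for every
$\bA\in\mathcal M(r,K)$ and all $\mb b$, $\mb c$ and $\mb x^0$.

\begin{theorem}\label{lowerexact}
Let $2\le r\le\min\{m,n,K\}$ and $0<\eps\le1/4$.
\begin{itemize}
\item[\rm(i)] We have $r(m+n)/24\le T\le\min\{mn,\ r(m+n)+4K\ln(r/\eps)\}$.
\item[\rm(ii)] If $r\ln(r/\eps)\le\max\{m,n\}$, then, with absolute constants,
\[
T=\Theta\big(\min\{mn,\ r(m+n)+K\ln(r/\eps)\}\big).
\]
\item[\rm(iii)] If $r/\eps\to\infty$, $r(m+n)=o(K)$ and $K\ln(r/\eps)=o(mn)$, then
$T=(4+o(1))K\ln(r/\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
For the upper bound, either read all of $\bA$ or apply Theorem \ref{main} with
$k=\lceil4K\ln(r/\eps)\rceil$.

For the lower bounds, fix any $\mb c$ and $\mb x^0$ and a finite family of matrices.
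Distinct matrices have distinct pseudoinverses. So the vectors $\mb b$ for which two
given members have the same $\mb x_\star^0$ lie in a proper affine subspace. Choose
$\mb b$ outside these finitely many subspaces. An algorithm that returns
$\mb x_\star^0$ then identifies the member of the family. We bound the cost of
identification. This cost is unchanged by transposition, so we may assume $m\le n$.

(i) Let $s=\lfloor r/2\rfloor$. Let $\bA_0$ have the first $s$ rows
$[\sqrt n\,\bI\ \ \mb 1\mb 1^\top]$, with blocks of widths $s$ and $n-s$, and zero rows
below. The family consists of $\bA_0$ and all matrices obtained by changing one sign in
the second block. Each member has rank $s$, $\|\bA\|_\F^2\le2sn$ and
$\sigma_{\min}^2\ge n$, so it lies in $\mathcal M(r,K)$. Suppose that on input $\bA_0$ a
given position of the second block is read with probability $a$. When that sign is
changed, the algorithm still answers $\bA_0$ with probability at least $1-\eps-a$. Hence
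$a\ge1-2\eps\ge1/2$. Summing over the positions gives
$T\ge s(n-s)/2\ge rn/12\ge r(m+n)/24$.

For (ii) and (iii) we need one more estimate. Let $h=r-1$, and let $\zeta$, $p$, $q$
satisfy (\ref{Kcond}) and the conditions on them in Lemma \ref{family}. We claim that
\begin{equation}\label{coupon}
T\ge\min\Big\{\zeta pn,\ (1-3\zeta)\frac{pn}q\ln\frac r{4\eps}\Big\}.
\end{equation}
Consider an algorithm that identifies each member of $\cF_{h-1}\cup\cF_h$ with
probability at least $1-\eps$ from $t\le\zeta pn$ entries. Let $\bA$ be uniform in
$\cF_{h-1}$ and let $\bA'$ be a uniformly random child. Use the same seed on both, and
let $G$ be the event that the answer on input $\bA'$ is $\bA$. The event $G$ occurs
whenever the run on $\bA$ is correct and reads no newly changed position. By Lemma
\ref{family}, $\Prb(G)\ge(1-\eps)\pi$. On the other hand, given $\bA'$ and the seed, the
answer on $\bA'$ is fixed, while $\bA$ is uniform among the $h$ parents. The conditional
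probability of $G$ is thus at most $1/h$, and it is zero if the answer is correct.
Therefore $\Prb(G)\le\eps/h$. Since $h\ge r/2$, we get
\[
\exp\Big(\frac{tq}{(1-3\zeta)pn}\Big)\ge\frac34\cdot\frac45\cdot\frac h\eps
\ge\frac r{4\eps},
\]
which proves (\ref{coupon}).

(ii) If $m<16r$, then $mn\le16rn$. If $K\le64r^2$, then $K\ln(r/\eps)\le64rn$. In both
cases (i) suffices. Otherwise take
\[
\zeta=\frac18,\qquad p=\min\Big\{m,\Big\lfloor\frac K{8r}\Big\rfloor\Big\},\qquad
q=\Big\lceil\frac{pn}{3K}\Big\rceil.
\]
Then $p\ge8r$ and $rq\le n/24+r\le n/8$, and (\ref{Kcond}) holds because
$4(1-\zeta)^2>3$. Moreover,
\[
\frac{pn}q\ge\min\Big\{pn,\frac{3K}2\Big\},\qquad
\ln\frac r{4\eps}\ge\frac13\ln\frac r\eps,\qquad
pn\ge\min\Big\{mn,\frac{K}{16}\ln\frac r\eps\Big\}.
\]
The last inequality uses $\lfloor K/(8r)\rfloor\ge K/(16r)$ and $n\ge r\ln(r/\eps)$. Now
(\ref{coupon}) gives $T\ge\min\{mn,K\ln(r/\eps)\}/128$. Together with (i), this proves
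(ii).

(iii) Fix $\zeta\in(0,1/8]$, and take $p=m$ and $q=\lceil mn/(4K(1-\zeta)^2)\rceil$. Then
(\ref{Kcond}) holds. Since $mn/K\to\infty$, we have $mn/q=(4+o(1))(1-\zeta)^2K$. Also
$rq/n=O(rm/K)\to0$ and $r/m=rn/(mn)\to0$. So (\ref{coupon}) eventually applies and gives
\[
T\ge(4+o(1))(1-3\zeta)(1-\zeta)^2K\ln(r/\eps).
\]
Let $\zeta\to0$ and compare with the upper bound in (i).
\end{proof}

\section{Concluding remarks}

The row and column norms that RDK and RTK use for sampling can also be used to test a
cross approximation. Once the approximation reproduces these norms, a single random
entry gives the convergence factor $1-1/(4K)$, for consistent and inconsistent extended
normal equations alike. The resulting entry count has the optimal order in the range of
Theorem \ref{lowerexact}(ii), and the constant $4$ cannot be lowered.

The results are theoretical, and no numerical experiments are reported. As for RTK, the
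norms must be available; computing them from scratch takes a pass over $\bA$. For
bounded rank the operation count of ETK also has the optimal order. For growing rank it
exceeds the lower bound by a factor of up to order $r^2$, and we do not know whether
this factor, or the term $r^2$ in the memory bound, can be removed.

\end{document}
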